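# An Optimal Dimension-Free Oracle Inequality for Leave-One-Out Tuning of Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$-nearest neighbor regression with $k$ chosen by leave-one-out cross-validation from all of $\{1,\dots,n-1\}$. The known finite-sample guarantees for this rule have a remainder of order $\sqrt{\log n/n}$, with constants that grow exponentially in the dimension. We remove both limitations. For every distribution with bounded responses, on every separable metric space, the expected excess risk of the tuned estimator is at most $1+\eta$ times that of the best $k$, plus $C\log n/(\eta n)$, where $C$ is an absolute constant. No estimator achieves a remainder of smaller order than $\log n/n$, even on the real line. We also show that the leave-one-out error of any $k$-local classifier differs from its true error by more than $\varepsilon+k/n$ with probability at most $2\exp(-n\varepsilon^2/(12k))$. This removes the dimension from a 1979 inequality of Devroye and Wagner and improves its exponent from $\varepsilon^3$ to $\varepsilon^2$.

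## 1 Introduction

The accuracy of a nearest neighbor rule depends on the number of neighbors $k$, and the textbook way to choose $k$ is leave-one-out cross-validation. It needs no data splitting, and the criterion is computed for all $k$ from one set of sorted neighbor lists. Its analysis is delicate, because each observation serves both as a test point and as a training point for the others. We ask whether this reuse has a statistical cost: *is leave-one-out as good as an independent validation sample of size $n$, without assumptions on the covariates?*

**Hold-out and V-fold methods.** For bounded responses, selection among $N$ estimators on an independent sample of size $n'$ satisfies an oracle inequality with factor $1+\eta$ and remainder of order $\log N/(\eta n')$ (Györfi et al., 2002, Chapter 7). Similar bounds hold for $V$-fold cross-validation (van der Vaart et al., 2006). They are dimension-free, but the oracle is trained on a reduced sample and $n'$ is the size of one fold. For leave-one-out they give no information.

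**Leave-one-out in regression.** Li (1984, 1987) proved consistency and asymptotic optimality of cross-validated nearest neighbors for the in-sample loss, under regularity conditions. For random design and a candidate set $Q$, Györfi et al. (2002, Chapter 8) obtain a remainder of order $\sqrt{\log|Q|/n}$, or of order $|Q|\log n/n$ with a factor $1+\eta$. The second bound is void when all $k$ are candidates. Azadkia (2019) treats the full range of $k$ under sub-Gaussian noise, with remainder $\sqrt{\log n/n}$.

These finite-sample bounds have two limitations. In low dimension the remainder can exceed the oracle risk, which is of order $n^{-2/3}$ for a Lipschitz function on an interval. In high dimension the constants are exponentially large. They come from the lemma of Stone (1977), by which a point of $\mathbb R^d$ is among the $k$ nearest neighbors of at most $k\gamma_d$ others, with $\gamma_d$ exponential in $d$. Points that are neighbors of very many others, called *hubs*, are common in high-dimensional data (Radovanović et al., 2010). To our knowledge, it has remained open whether either limitation is inherent to leave-one-out.

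**The deleted estimate in classification.** For rules that use only the $k$ nearest neighbors, Rogers and Wagner (1978) bounded the mean squared error of the leave-one-out, or deleted, estimate by $O(k/n)$ in any dimension. Devroye and Wagner (1979) proved a tail bound with exponent of order $n\varepsilon^3/(k\gamma_d)$; see also Devroye et al. (1996, Chapter 24). The later exponential inequalities of Celisse and Mary-Huard (2018) also involve $\gamma_d$. Bax et al. (2019) obtain dimension-free bounds of width $O(\sqrt{(k+\log n)/n})$ around a specially constructed error estimate.

**Stability bounds.** Replacing one observation changes the $k$-nearest neighbor regression estimate by $O(1/k)$. Uniform stability (Bousquet and Elisseeff, 2002; Bousquet et al., 2020) therefore gives dimension-free deviation bounds. These contain a term of order at least $1/k$, which is the order of the variance of the estimator itself.

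**Our approach.** We replace Stone's lemma by a counting argument. In any space, the observations can be ordered so that each is a neighbor of at most $k$ *earlier* observations. We show that only this influence on earlier observations has to be controlled.

Our contributions are as follows.

- We prove an oracle inequality for leave-one-out over all $k$, for the out-of-sample loss of the estimator trained on the whole sample. The remainder is of order $\log n/n$ and all constants are absolute.
- We show that no estimator achieves a remainder of smaller order.
- We prove a dimension-free sub-Gaussian inequality for the deleted estimate of any $k$-local rule, at the scale $\sqrt{k/n}$ of the Rogers–Wagner bound.

**Outline.** Section 2 gives the setting and explains the role of hubs. Section 3 contains the results for regression and Section 4 those for classification. The proofs are in the Appendix.

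**Notation.** We write $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Mathematical Framework

Let $Z_i=(X_i,Y_i)$, $i\in[n]$, $n\ge2$, be independent copies of a pair $(X,Y)$ with law $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space. Let $\mu$ be the law of $X$ and $\|\cdot\|$ the norm of $L^2(\mu)$. Put
$$m(x)=\mathbb E[Y\mid X=x],\qquad \xi_i=Y_i-m(X_i),\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n\xi_i^2 .$$

### 2.1 Nearest Neighbors and Cross-Validation: General Setup

Fix a measurable function $\rho:\mathcal X\times\mathcal X\to\mathbb R$. The metric of a separable metric space is an example, but none of the metric axioms will be used. Seen from a point $x$, the observations are ranked by $\rho(x,X_j)$, with ties broken by the index $j$.

For $k\in[n-1]$, let $f_k(x)$ be the average response of the first $k$ observations in this ranking. Let $f_k^{-i}$ be the same estimator computed without $Z_i$. The excess risk and the leave-one-out criterion are
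$$L(k)=\|f_k-m\|^2,\qquad \mathrm{CV}(k)=\frac1n\sum_{i=1}^n\bigl(Y_i-f_k^{-i}(X_i)\bigr)^2 .$$
Both are random. We study the standard rule
$$\hat k\in\operatorname*{argmin}_{k\in[n-1]}\mathrm{CV}(k).$$

### 2.2 Motivation

**Concentration around the mean fails.** A natural strategy is to show that $\mathrm{CV}(k)$ and $L(k)$ are each close to their expectations. This is false in high dimension. Let $\mu$ put mass $1/n$ at the origin and spread the rest evenly over a very large number of orthonormal vectors. With probability about $1-1/e$ the origin is observed, and it is then the nearest neighbor of almost every query. One response can now change both $\mathrm{CV}(1)$ and $L(1)$ by a constant. Only their difference can concentrate.

**Revealing hubs first.** The $i$-th term of this difference is essentially centered given all observations other than $Z_i$. If we reveal the observations one at a time, that term has conditional mean zero until $Z_i$ is revealed, whatever the earlier observations were. So $Z_j$ matters only through its own term and the terms revealed before it. Since each point has $k$ neighbors, any set of points contains one that is a neighbor of at most $k$ others in the set. Revealing that point last, and repeating, gives an order in which every observation affects at most $k$ earlier terms.

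In random design the neighbor graph is itself random. We handle this by conditioning on a doubled sample.

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Bounded responses).** $Y\in[0,1]$ almost surely.

There is no assumption on $\mu$ or on the smoothness of $m$, and the noise may be heteroscedastic or absent. The first theorem shows that, up to the term $\hat\sigma^2$, which does not depend on $k$, the criterion estimates the realized loss with small relative error.

**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $k\in[n-1]$, $t\ge1$ and $\eta\in(0,1]$. With probability at least $1-11e^{-t}$,*
$$\bigl|\mathrm{CV}(k)-\hat\sigma^2-L(k)\bigr|\le\eta L(k)+\frac{Ct}{\eta n}\Bigl(1+\frac{t+\log n}{k}\Bigr).$$

Our main result follows from it.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Let $t\ge1$ and $\eta\in(0,1]$. With probability at least $1-19e^{-t}$,*
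$$L(\hat k)\le(1+\eta)\min_{k\in[n-1]}L(k)+\frac{Ct(t+\log n)}{\eta n}.\tag{3.1}$$
*Moreover, with $L_n^*=\mathbb E\min_kL(k)$,*
$$\mathbb E L(\hat k)\le(1+\eta)L_n^*+\frac{C\log n}{\eta n}.\tag{3.2}$$

Sub-Gaussian responses cost at most one more logarithm.

**Corollary 3.4.** *Instead of Assumption 3.1, suppose that $\mathbb P(|Y|>y)\le2e^{-y^2/B^2}$ for all $y\geq 0$. Then (3.1) holds with remainder $CB^2t(t+\log n)^2/(\eta n)$, with probability at least $1-20e^{-t}$.*

The order $\log n/n$ in (3.2) cannot be improved by any method, even if a much larger leading factor is allowed.

**Theorem 3.5.** *Let $\mathcal X=\mathbb R$ with the usual distance, and let $n$ exceed an absolute constant. For every estimator $\hat f$ there is a distribution on $\mathbb R\times\{0,1\}$ such that*
$$\min_k\mathbb E L(k)\le n^{-3/2}\qquad\text{and}\qquad\mathbb E\|\hat f-m\|^2\ge c\,\frac{\log n}{n}.$$

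**Discussion.** With an independent validation sample of size $n$, Bernstein's inequality gives the bound of Theorem 3.2 without the last bracket. That bracket is at most $2$ when $k\ge t+\log n$, and it does not affect the order of (3.2). Leave-one-out therefore satisfies, up to an absolute constant in the remainder, the oracle inequality that $n$ additional observations would provide.

The benchmark $L_n^*$ is the risk of an oracle that picks the best $k$ for the realized sample, so $L_n^*\le\min_k\mathbb EL(k)$. Optimizing $\eta$ in (3.2) gives
$$\mathbb EL(\hat k)\le L_n^*+C\sqrt{\frac{L_n^*\log n}{n}}+C\frac{\log n}{n}.$$
Thus $\mathbb EL(\hat k)/L_n^*\to1$ whenever $nL_n^*/\log n\to\infty$, even if the space and the distribution change with $n$. For any fixed distribution satisfying Assumption 3.1, taking $t=2\log n$ and $\eta=n^{-1/2}$ in (3.1) shows that $L(\hat k)-\min_kL(k)\to0$ almost surely.

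Finally, $\hat\sigma^2$ does not depend on $\rho$. The proof of (3.1) therefore also covers the joint selection of $k$ and one of $M$ fixed metrics, with $t+\log M$ in place of $t$ in the remainder.

## 4 Applications to Classification

**Local rules.** A rule is *$k$-local* if its prediction at $x$ is a fixed measurable function of $x$ and of the ranked list of the $k$ nearest labelled observations. Weighted and unweighted majority votes are examples.

For $S\subset[n]$ with $|S|\ge k$, let $\ell(z,S)\in[0,1]$ be the loss at $z=(x,y)$ of the rule trained on $(Z_j)_{j\in S}$. The risk and its deleted estimate are
$$R=\int\ell(z,[n])\,dP(z),\qquad\hat R=\frac1n\sum_{i=1}^n\ell\bigl(Z_i,[n]\setminus\{i\}\bigr).$$

**Theorem 4.1.** *For every $k$-local rule with $k\in[n-1]$, every distribution and every $\varepsilon>0$,*
$$\mathbb P\Bigl(|\hat R-R|>\varepsilon+\frac kn\Bigr)\le2\exp\Bigl(-\frac{n\varepsilon^2}{12k}\Bigr).$$

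**Discussion.** Let $R(k)$ be the risk of the $k$-nearest neighbor classifier, and let $\tilde k$ minimize the deleted estimate over $k\le k_0$. By a union bound, with probability at least $1-\delta$,
$$R(\tilde k)\le\min_{k\le k_0}R(k)+2\sqrt{\frac{12k_0\log(2k_0/\delta)}{n}}+\frac{2k_0}{n}$$
in every space. The remainder vanishes if $k_0=o(n/\log n)$.

For binary labels one can search the full range of $k$ by using the squared-loss criterion instead. The classifier $\mathbf 1\{f_{\hat k}>1/2\}$ has excess risk at most $2\sqrt{L(\hat k)}$ (Devroye et al., 1996, Chapter 2), and Theorem 3.3 applies.

## Conclusion

Leave-one-out cross-validation chooses the number of neighbors with a remainder of optimal order, for every bounded regression problem and with no dependence on the dimension. Hubs can prevent the loss of a nearest neighbor rule from concentrating, but they do not prevent leave-one-out from estimating it. We have not optimized the constants in Section 3. Two questions remain open here.

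- **Zero–one loss with large $k$.** Our results do not cover minimization of the deleted misclassification rate over all $k\in[n-1]$.
- **Other local averages.** The ordering argument needs no geometry. It would be interesting to extend Theorem 3.3 to Nadaraya–Watson estimators with general kernels.

## A Proofs of the Main Results

**Notation.** For fixed $k$ and $t$, put
$$\kappa=1+\frac{t+\log n}{k},\qquad r_i=f_k^{-i}(X_i)-m(X_i).$$
Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and define
$$\hat S=\sum_ir_i^2,\qquad S'=\sum_i\bigl(f_k^{-i}(X_i')-m(X_i')\bigr)^2,\qquad\bar S=\sum_i\|f_k^{-i}-m\|^2 .$$
Given independent variables indexed by $[n]$ and a total order $\prec$ on $[n]$, we write $\mathbb E_{\prec i}$ and $\mathbb E_{\preceq i}$ for conditional expectation given the variables with index $j\prec i$ and $j\preceq i$, respectively. This order has no effect on the tie-breaking rule.

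We use three standard facts. First, $e^x\le1+x+x^2$ for $|x|\le1$. Second, a centered variable $W$ with range of length $b$ satisfies $\mathbb Ee^{\lambda W}\le e^{\lambda^2b^2/8}$ (Hoeffding's lemma). Third, as a consequence,
$$\mathbb P\bigl(\mathrm{Bin}(h,1/2)<h/8\bigr)\le e^{-9h/32}.\tag{A.1}$$

### A.1 Proof Organization and Error Decomposition

Since $Y_i-f_k^{-i}(X_i)=\xi_i-r_i$,
$$n\bigl(\mathrm{CV}(k)-\hat\sigma^2-L(k)\bigr)=\underbrace{\hat S-S'}_{I}\;-\;2\underbrace{\sum_i\xi_ir_i}_{II}\;+\;\underbrace{S'-nL(k)}_{III}.\tag{A.2}$$
We call $I$ the design term and $II$ the noise term. Section A.2 derives the upper bounds of Section 3 from bounds on these two terms, which are proved in Sections A.3 and A.4. Section A.5 proves the lower bound, and Section A.6 treats local rules. The ordering argument and the moment bounds are in Appendix B.

### A.2 Proving the Main Result

**Proof of Theorem 3.2.** Let $\eta\le1/2$ and put $A=\kappa t/\eta\ge1$.

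**Bounding I.** By Proposition A.1, with probability at least $1-4e^{-t}$,
$$|\hat S-S'|\le\eta(\hat S+S')+CA.\tag{A.3}$$

**Bounding II.** By Proposition A.2, with probability at least $1-5e^{-t}$,
$$|II|\le11\eta\hat S+CA.\tag{A.4}$$

**Bounding III.** Given the training sample, $S'$ is a sum of independent $[0,1]$-valued variables and has mean $\bar S$. The inequality $e^x\le1+x+x^2$ bounds the conditional expectation of $\exp(\pm\eta(S'-\bar S))$ by $\exp(\eta^2\bar S)$. Hence, with probability at least $1-2e^{-t}$,
$$|S'-\bar S|\le\eta\bar S+t/\eta.\tag{A.5}$$
For each $x$, the values $f_k^{-i}(x)$ and $f_k(x)$ agree unless $i$ is one of the $k$ neighbors of $x$. In that case they differ by at most $1/k$, so the squared errors differ by at most $2/k$. Therefore
$$|\bar S-nL(k)|\le2.\tag{A.6}$$

Since $\eta\le1/2$, (A.3) gives $\hat S\le3S'+CA$. With (A.5) and (A.6), this shows that $\bar S$, $S'$ and $\hat S$ are all at most $C(nL(k)+A)$. Inserting (A.3)–(A.6) into (A.2) yields
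$$n\,|\mathrm{CV}(k)-\hat\sigma^2-L(k)|\le C\eta\,nL(k)+CA .$$
Dividing $\eta$ by an absolute constant proves the theorem. ∎

**Proof of Theorem 3.3.** Let $\eta\le1/2$ and
$$\Gamma=\max_k\bigl(|\mathrm{CV}(k)-\hat\sigma^2-L(k)|-\eta L(k)\bigr)_+ .$$
Apply Theorem 3.2 to each $k$ with $t_k=t+2\log k$. The failure probabilities sum to at most $11e^{-t}\sum_kk^{-2}\le19e^{-t}$. Since $t_k/k\le2t$,
$$t_k\Bigl(1+\frac{t_k+\log n}{k}\Bigr)\le t+2\log n+2t(t+3\log n)\le8t(t+\log n).$$
Thus, for all $t\ge1$,
$$\mathbb P\Bigl(\Gamma>\frac{Ct(t+\log n)}{\eta n}\Bigr)\le19e^{-t}.$$
Integrating this tail bound gives $\mathbb E\Gamma\le C\log n/(\eta n)$.

For every $k$ we have $\mathrm{CV}(\hat k)\le\mathrm{CV}(k)$, and hence $(1-\eta)L(\hat k)\le(1+\eta)L(k)+2\Gamma$. It follows that
$$L(\hat k)\le(1+4\eta)\min_kL(k)+4\Gamma .$$
Replacing $\eta$ by $\eta/4$ proves (3.1) and (3.2). ∎

**Proof of Corollary 3.4.** Clip the responses to $[-\tau,\tau]$, where $\tau=B\sqrt{t+2\log n}$, and let $\tilde m$ be the regression function of the clipped response. With probability at least $1-2e^{-t}/n\geq 1-e^{-t}$ no observation is changed. By Jensen's inequality,
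$$\|m-\tilde m\|^2\le\mathbb E(|Y|-\tau)_+^2\le\int_0^\infty4u\,e^{-(\tau^2+u^2)/B^2}du\le\frac{2B^2}{n^2}.$$
After rescaling, (3.1) applies to the clipped problem, with its remainder multiplied by $4\tau^2$. Pass from $\tilde m$ to $m$ on both sides using $(u+v)^2\le(1+\eta)u^2+2v^2/\eta$. The leading factor becomes $(1+\eta)^3\le1+7\eta$, and we replace $\eta$ by $\eta/7$. ∎

### A.3 Upper Bound on the Design Term

**Proposition A.1.** *Under Assumption 3.1, for $t\ge1$ and $\eta\in(0,1]$, with probability at least $1-4e^{-t}$,*
$$|\hat S-S'|\le\eta(\hat S+S')+C\kappa t/\eta .$$

*Proof.* Draw $2n$ independent observations $Z_i^+,Z_i^-$ and independent uniform signs $s_i\in\{+1,-1\}$. Set $Z_i=Z_i^{s_i}$ and $Z_i'=Z_i^{-s_i}$. These two samples have the required joint law. We condition on the $2n$ observations, so that only the signs are random, and say that pair $j$ *selects* $Z_j^{s_j}$.

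**Fixing the dependency graph.** Let
$$h=\min\bigl\{n-1,\ \lceil8(k+t+\log n)\rceil\bigr\}\ge k .$$
For each query $X_i^\pm$, rank the pairs $j\ne i$ by the nearer of their two points, with ties between pairs broken by index. If the two points of a pair are tied, designate either one as the nearer. Let $N_i^\pm$ be the set of the first $h$ pairs. Let $\phi_i^\pm$ be the squared difference between $m(X_i^\pm)$ and the $k$-nearest neighbor average at $X_i^\pm$ computed from the points selected by these $h$ pairs. Then $\phi_i^\pm\in[0,1]$ depends only on $(s_j)_{j\in N_i^\pm}$, and in particular not on $s_i$.

If $h=n-1$, no pair has been discarded. Otherwise, the discarded pairs are irrelevant as soon as $k$ of the retained pairs select their nearer point. By (A.1), this fails with probability at most $e^{-t}/n$ for each of the $2n$ queries. So with probability at least $1-2e^{-t}$,
$$\hat S=\sum_i\phi_i^{s_i},\qquad S'=\sum_i\phi_i^{-s_i}.\tag{A.7}$$

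**The exponential moment.** Put $N_i=N_i^+\cup N_i^-$ and $D=2h$, and take the order $\prec$ of Lemma B.1. Define
$$\lambda=\frac{\eta k}{1100D},\qquad F_i=\exp\Bigl(\lambda\bigl[(1-\eta)\phi_i^{s_i}-(1+\eta)\phi_i^{-s_i}\bigr]\Bigr).$$
We verify the hypothesis of Lemma B.2. Fix $i$ and let $M^\pm=\mathbb E_{\prec i}\phi_i^\pm=\mathbb E_{\preceq i}\phi_i^\pm$.

Separate the two factors of $F_i^{2D}$ by the Cauchy–Schwarz inequality. Then apply Lemma B.4, with the signs up to $i$ held fixed, at $\theta=4D\lambda(1-\eta)$ and $\theta=-4D\lambda(1+\eta)$. Both values satisfy $|\theta|\le8D\lambda\le k/64$. We obtain
$$\frac1D\log\mathbb E_{\preceq i}F_i^{2D}\le2\lambda s_i(M^+-M^-)+\Bigl(2176\,\frac{\lambda^2D}{k}-2\lambda\eta\Bigr)(M^++M^-).$$
Now exponentiate and average over $s_i$. Since $\cosh x\le e^{x^2/2}$ and $(M^+-M^-)^2\le M^++M^-$,
$$\mathbb E_{\prec i}\Bigl[\bigl(\mathbb E_{\preceq i}F_i^{2D}\bigr)^{1/D}\Bigr]\le\exp\Bigl(2\lambda\Bigl[\lambda\Bigl(1+\frac{1088D}{k}\Bigr)-\eta\Bigr](M^++M^-)\Bigr)\le1 .$$
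Lemma B.2 gives $\mathbb E\prod_iF_i\le1$. By Markov's inequality, with probability at least $1-e^{-t}$,
$$\sum_i\bigl(\phi_i^{s_i}-\phi_i^{-s_i}\bigr)\le\eta\sum_i\bigl(\phi_i^++\phi_i^-\bigr)+t/\lambda .$$
Exchanging $\phi_i^{s_i}$ and $\phi_i^{-s_i}$ in $F_i$ changes only the sign of the term $2\lambda s_i(M^+-M^-)$, and so gives the same bound for the opposite difference. Combine both bounds with (A.7), and note that $D/k\le18\kappa$. ∎

### A.4 Upper Bound on the Noise Term

**Proposition A.2.** *Under Assumption 3.1, for $t\ge1$ and $\eta\in(0,1]$, with probability at least $1-5e^{-t}$,*
$$\Bigl|\sum_i\xi_ir_i\Bigr|\le11\eta\hat S+Ct/\eta .$$

*Proof.* Condition on $X_1,\dots,X_n$. The $\xi_i$ are then independent and centered, with ranges of length at most one. Let $N_i$ be the set of the $k$ nearest neighbors of $X_i$ among the other observations. Take the order $\prec$ of Lemma B.1 with $D=k$, and write
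$$r_i=a_i+\zeta_i,\qquad\zeta_i=\frac1k\sum_{j\in N_i,\ j\succ i}\xi_j .$$
Then $a_i$ depends only on the $\xi_j$ with $j\prec i$, and $\zeta_i$ only on those with $j\succ i$.

**Two martingales.** Applying Hoeffding's lemma successively along $\prec$ gives
$$\mathbb E\exp\Bigl(\sum_i\bigl(\lambda\xi_ia_i-\lambda^2a_i^2/8\bigr)\Bigr)\le1\qquad\text{for all }\lambda\in\mathbb R .$$
The reverse order gives the same inequality with $\zeta_i$ in place of $a_i$. Take $\lambda=\pm8\eta$. With probability at least $1-4e^{-t}$,
$$\Bigl|\sum_i\xi_ir_i\Bigr|\le\eta\sum_i(a_i^2+\zeta_i^2)+\frac{t}{4\eta}\le\eta\Bigl(2\hat S+3\sum_i\zeta_i^2\Bigr)+\frac{t}{4\eta},\tag{A.8}$$
where we used $a_i^2\le2r_i^2+2\zeta_i^2$.

**Bounding $\sum_i\zeta_i^2$.** Let $F_i=\exp\bigl((\zeta_i^2-3r_i^2)/2000\bigr)$ and $\theta=k/500$. Given the responses up to $i$, both $\zeta_i$ and $r_i$ satisfy the assumptions of Lemma B.3 as functions of the at most $k$ later responses in $N_i$. The Cauchy–Schwarz inequality and that lemma give
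$$2\log\mathbb E_{\preceq i}F_i^{2k}\le\log\mathbb E_{\preceq i}e^{\theta\zeta_i^2}+\log\mathbb E_{\preceq i}e^{-3\theta r_i^2}\le1.2\,\theta\,\mathbb E_{\preceq i}\zeta_i^2-1.8\,\theta\,\mathbb E_{\preceq i}r_i^2 .$$
The right side is nonpositive, because $\mathbb E_{\preceq i}r_i^2=a_i^2+\mathbb E_{\preceq i}\zeta_i^2$. Lemma B.2 therefore gives $\mathbb E\prod_iF_i\le1$. Hence
$$\sum_i\zeta_i^2\le3\hat S+2000t$$
with probability at least $1-e^{-t}$. Inserting this into (A.8) proves the claim. ∎

### A.5 Proving the Lower Bound

**Proof of Theorem 3.5.** We construct a design on which varying $k$ produces all $2^J$ patterns of small shifts at $J\asymp\log n$ points.

**Construction.** Let
$$J=\lfloor\tfrac1{10}\log_2n\rfloor,\qquad a=n^{-1/5},\qquad q=\frac1{12na^2},$$
and enumerate $\{0,1\}^J$ as $v^1,\dots,v^{2^J}$. For $j\in[J]$ and $l\in[2^J]$ define
$$c_j=\frac14+\frac{j}{4J},\qquad x_j=\frac{1-2c_j}{8},\qquad p_l=\frac14+4al,$$
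$$\alpha_{jl}=(c_j+av_j^l)\,p_l,\qquad\beta_{jl}=p_l-\alpha_{jl},\qquad u_{jl}=\beta_{jl}-2x_j .$$
Since $a2^J\le n^{-1/10}$, we have $p_l\le0.3$ for large $n$. When $l$ increases by one, $\alpha_{jl}$ increases by at least $4ac_j-0.3a>0$, and $u_{jl}$ increases by at least $4a(1-c_j)-0.3a>0$. Both quantities equal $c_j/4+O(n^{-1/10})$, while consecutive values of $c_j/4$ differ by $1/(16J)$.

For large $n$, both arrays are therefore strictly increasing in the lexicographic order of $(j,l)$ and lie in $(0,1/2)$. Linear interpolation gives an increasing bijection $G$ of $[0,1/2]$ with $G(u_{jl})=\alpha_{jl}$ for all $j,l$.

Let $\nu$ be the probability measure that equals Lebesgue measure on $A_0=[10,10.5]$ and puts its remaining mass on $A_1=[-10.5,-10]$ according to $\nu([-10-u,-10])=G(u)$. The interval
$$I_{jl}=[-10-u_{jl},\ 10+\beta_{jl}]$$
is centered at $x_j$ and satisfies $\nu(I_{jl})=p_l$ and $\nu(I_{jl}\cap A_1)=\alpha_{jl}$.

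Set $\mu=(1-Jq)\nu+q\sum_j\delta_{x_j}$. For $v\in\{0,1\}^J$, let $P_v$ have marginal $\mu$, with $Y=0$ on $A_0$, $Y=1$ on $A_1$, and $Y\sim\mathrm{Bernoulli}(c_j+av_j)$ at $x_j$.

**The oracle risk.** Let $v=v^l$, $k=\lceil np_l\rceil$ and $\varepsilon_n=\sqrt{\log n/n}$. Write $\mu_n$ for the empirical law of the covariates. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2n\varepsilon^2}$ the probability that an empirical distribution function deviates anywhere by more than $\varepsilon$. Since $Jq=o(\varepsilon_n)$, with probability at least $1-2n^{-8}$,
$$|\mu_n(I)-\nu(I)|\le5\varepsilon_n\qquad\text{for all intervals }I .$$
On this event $A_0$ and $A_1$ each contain at least $k$ observations, so $f_k=m$ on $A_0\cup A_1$. Also, only $O(n\varepsilon_n)$ observations lie at the atoms.

Let $I$ be the smallest closed interval centered at $x_j$ that contains $k$ observations. It almost surely contains exactly $k$, because $\nu$ has no atoms. Thus $\nu(I)=p_l+O(\varepsilon_n)$. The intervals $I$ and $I_{jl}$ are nested, so $\nu(I\cap A_1)=\alpha_{jl}+O(\varepsilon_n)$. It follows that
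$$f_k(x_j)=\alpha_{jl}/p_l+O(\varepsilon_n)=m(x_j)+O(\varepsilon_n).$$
Hence $\mathbb EL(k)\le CJq\varepsilon_n^2+2n^{-8}=O(n^{-8/5}\log^2n)$, which is at most $n^{-3/2}$ for large $n$.

**The risk of an arbitrary estimator.** We use Assouad's argument. If $v$ and $v'$ differ in one coordinate, the two Bernoulli means lie in $[1/4,3/4]$, so
$$\mathrm{KL}(P_v^n,P_{v'}^n)\le\tfrac{16}{3}nqa^2<\tfrac12 .$$
By Pinsker's inequality the total variation distance is at most $1/2$. Under the uniform prior on $v$, every estimate of $v_j$ is therefore wrong with probability at least $1/4$. Rounding $\hat f(x_j)$ to the nearer of $c_j$ and $c_j+a$ gives such an estimate, and a mistake implies $|\hat f(x_j)-m(x_j)|\ge a/2$. Thus
$$\max_v\mathbb E_v\|\hat f-m\|^2\ge Jq\cdot\frac{a^2}{4}\cdot\frac14=\frac{J}{192\,n}.\qquad∎$$

### A.6 Proving the Bound for Local Rules

We write the deleted estimate exactly as an average of hold-out estimates of a modified loss, obtained by inverting random deletion. Alternating corrections to hold-out estimates were used for local rules by Bax et al. (2019), and the inversion is of the same kind as the extrapolation of Good and Toulmin (1956). Averaging over splits by Jensen's inequality is as in Blum et al. (1999).

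**Proof of Theorem 4.1.** We may assume $\varepsilon\le1$. Let
$$\bar R=\frac1n\sum_i\int\ell\bigl(z,[n]\setminus\{i\}\bigr)\,dP(z).$$
For each $z$, at most $k$ of the $n$ deletions change the loss, so $|\bar R-R|\le k/n$.

**Inverting random deletion.** Put $g_z(S)=\ell(z,S)-1/2$ if $|S|\ge k$, and $g_z(S)=0$ otherwise. For real $w$ and any set function $g$, define
$$T_wg(S)=\sum_{A\subset S}w^{|A|}(1-w)^{|S\setminus A|}g(A).$$
For $w\in[0,1]$ this is the mean of $g$ after each element of $S$ is retained independently with probability $w$. Hence $T_wT_{w'}=T_{ww'}$ for $w,w'\in[0,1]$. Both sides are polynomials in $w,w'$, so the identity holds for all real values. Set
$$q=\frac1{4k},\qquad w=\frac1{1-q},\qquad\tilde g_z=T_wg_z .$$
Then $T_{1-q}\tilde g_z=g_z$.

To bound $\tilde g_z(S)$, group the subsets $A$ with $|A|\ge k$ by their $k$ nearest members. Within a group $g_z(A)$ is constant, by locality. If the last of these $k$ members has rank $j$ in $S$, the weights in the group sum to $w^k(1-w)^{j-k}$. There are $\binom{j-1}{k-1}$ groups with this value of $j$. Since $0<w-1<1$,
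$$|\tilde g_z(S)|\le\frac{w^k}{2}\sum_{j\ge k}\binom{j-1}{k-1}(w-1)^{j-k}=\frac12\Bigl(\frac{w}{2-w}\Bigr)^k=\frac12\Bigl(1-\frac1{2k}\Bigr)^{-k}\le1 .$$

**Averaging over splits.** Let $V\subset[n]$ contain each index independently with probability $q$, independently of the data. Define
$$\Delta=\sum_{i\in V}\Bigl(\tilde g_{Z_i}(V^c)-\int\tilde g_z(V^c)\,dP(z)\Bigr).$$
Given $i\in V$, the set $V^c$ retains each element of $[n]\setminus\{i\}$ independently with probability $1-q$. The identity $T_{1-q}\tilde g_z=g_z$ therefore gives
$$\mathbb E[\Delta\mid Z_1,\dots,Z_n]=nq(\hat R-\bar R).$$
Given $V$ and $(Z_j)_{j\notin V}$, the summands of $\Delta$ are independent and centered, with ranges of length at most $2$. By Jensen's inequality and Hoeffding's lemma,
$$\mathbb E e^{\pm\varepsilon nq(\hat R-\bar R)}\le\mathbb Ee^{\pm\varepsilon\Delta}\le\mathbb Ee^{\varepsilon^2|V|/2}\le\exp\bigl(nq(e^{\varepsilon^2/2}-1)\bigr)\le\exp\bigl(\tfrac23nq\varepsilon^2\bigr).$$
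Markov's inequality gives $\mathbb P(|\hat R-\bar R|>\varepsilon)\le2e^{-nq\varepsilon^2/3}$, which proves the theorem. ∎

## B Technical Inequalities

### B.1 An Ordered Hölder Inequality

The first lemma is a directed form of the smallest-last ordering of Matula and Beck (1983). The second is a variant of the inequality of Finner (1992); see also Gavinsky et al. (2015). In their setting each variable may enter only a bounded number of functions. Here a variable may enter all of them.

**Lemma B.1.** *Let $D\ge1$, and let $N_i\subset[n]\setminus\{i\}$ satisfy $|N_i|\le D$ for all $i\in[n]$. There is a total order $\prec$ on $[n]$ such that, for every $j$, at most $D$ indices $i\prec j$ have $j\in N_i$.*

*Proof.* For nonempty $V\subset[n]$, there are at most $D|V|$ pairs $(i,j)\in V^2$ with $j\in N_i$. So some $j\in V$ belongs to $N_i$ for at most $D$ indices $i\in V$. Starting with $V=[n]$, place such a $j$ last, remove it from $V$, and repeat. ∎

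**Lemma B.2.** *Let $N_i$, $D$ and $\prec$ be as in Lemma B.1, and let $\omega_1,\dots,\omega_n$ be independent. Let $F_i$ be a positive bounded function of $\omega_i$ and $(\omega_j)_{j\in N_i}$. If*
$$\mathbb E_{\prec i}\Bigl[\bigl(\mathbb E_{\preceq i}F_i^{2D}\bigr)^{1/D}\Bigr]\le1\qquad\text{almost surely for every }i,$$
*then $\mathbb E\prod_iF_i\le1$.*

*Proof.* Relabel so that $\prec$ is the natural order, and let $\mathbb E_j$ denote expectation given $\omega_1,\dots,\omega_j$. For $i\le j$ put
$$G_{i,j}=\bigl(\mathbb E_jF_i^{2D}\bigr)^{1/(2D)},\qquad\Pi_j=\prod_{i\le j}G_{i,j}.$$
Then $\Pi_0=1$ and $\Pi_n=\prod_iF_i$.

If $i<j$ and $j\notin N_i$, independence gives $G_{i,j}=G_{i,j-1}$. There are at most $D$ other indices $i<j$. Apply the conditional Hölder inequality with exponent $2D$ for each of their factors and exponent $2$ for $G_{j,j}$. The reciprocals of these exponents sum to at most one, so
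$$\mathbb E_{j-1}\Pi_j\le\bigl(\mathbb E_{j-1}G_{j,j}^2\bigr)^{1/2}\prod_{i<j}G_{i,j-1}\le\Pi_{j-1}.$$
The last step is the hypothesis. Thus $(\Pi_j)$ is a supermartingale, and $\mathbb E\Pi_n\le1$. ∎

### B.2 Concentration at a Single Query

The next lemma follows the standard argument for self-bounding functions (Maurer, 2006; Boucheron et al., 2013, Chapter 6).

**Lemma B.3.** *Let $r$ be a continuous $[-1,1]$-valued function of at most $8k$ independent variables, each ranging over a compact subset of $\mathbb R$. Suppose that changing one variable changes $r$ by at most $1/k$. Then, for $|\theta|\le k/64$,*
$$\log\mathbb Ee^{\theta r^2}\le\bigl(\theta+64\theta^2/k\bigr)\,\mathbb Er^2 .$$

*Proof.* We use the modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6). It states that if $W$ is a bounded function of independent variables and each $W_j$ is a bounded function of all but the $j$-th, then for all real $\theta$,
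$$\theta\,\mathbb E[We^{\theta W}]-\mathbb E[e^{\theta W}]\log\mathbb Ee^{\theta W}\le\sum_j\mathbb E\bigl[e^{\theta W}\psi(-\theta(W-W_j))\bigr],$$
where $\psi(x)=e^x-x-1$.

Take $W=r^2$, and let $W_j$ be its minimum over the $j$-th variable. From $r^2-r'^2\le2r(r-r')$ we get $0\le W-W_j\le2|r|/k$. Hence $|\theta|(W-W_j)\le1$ and
$$\sum_j(W-W_j)^2\le bW,\qquad b=32/k .$$
Let $H(\theta)=\log\mathbb Ee^{\theta W}$. Since $\psi(x)\le x^2$ on $[-1,1]$, we obtain $\theta H'-H\le b\theta^2H'$.

So $H(\theta)/\theta-bH(\theta)$ is nonincreasing on $[-k/64,k/64]$, with value $\mathbb EW$ at zero by continuity. For either sign of $\theta$ this gives $(1-b\theta)H(\theta)\le\theta\,\mathbb EW$. Finally, $\theta/(1-b\theta)\le\theta+2b\theta^2$ because $|b\theta|\le1/2$. ∎

In Section A.3 the estimate can depend on many more than $8k$ signs when $k$ is small. The last lemma shows that this changes only the constant.

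**Lemma B.4.** *Fix a query $x$ with $m(x)\in[0,1]$, and at least $k$ indexed pairs of observations with responses in $[0,1]$. Select one observation from each pair. For some pairs the selection is fixed, and for the others, called free, it is made by independent uniform signs. Let $r$ be the $k$-nearest neighbor average at $x$ of the selected observations, minus $m(x)$. Then, for $|\theta|\le k/64$,*
$$\log\mathbb Ee^{\theta r^2}\le\bigl(\theta+68\theta^2/k\bigr)\,\mathbb Er^2 .$$

*Proof.* Flipping a sign replaces one observation. The $k-1$ nearest among the other selected observations are neighbors both before and after the flip, so $r$ changes by at most $1/k$. If there are at most $8k$ free pairs, Lemma B.3 applies.

Otherwise, rank the free pairs by their nearer points. Call the first $8k$ the head and the rest the tail. Let $E$ be the event that at least $k$ head pairs select their nearer point. By (A.1), $\mathbb P(E^c)\le e^{-9k/4}\le1/k$. On $E$ no tail point is among the $k$ nearest neighbors, so $r\mathbf 1_E$ does not depend on the tail signs. Therefore
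$$\mathbb E[r^2\mid\text{tail}]=M_0+U,$$
where $M_0=\mathbb E[r^2\mathbf 1_E]$ is constant and $0\le U\le1/k$.

Put $\theta'=\theta+64\theta^2/k$, so that $|\theta'|\le2|\theta|$ and $|\theta'U|\le1$. Apply Lemma B.3 to the head with the tail held fixed, and then use $U^2\le U/k$:
$$\mathbb Ee^{\theta r^2}\le e^{\theta'M_0}\,\mathbb Ee^{\theta'U}\le\exp\Bigl(\theta'(M_0+\mathbb EU)+\frac{4\theta^2}{k}\,\mathbb EU\Bigr).$$
Since $M_0+\mathbb EU=\mathbb Er^2$ and $\mathbb EU\le\mathbb Er^2$, the claim follows. ∎
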